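# Informed Principals in Dynamic Disclosure Games: Sequential Equilibria Exist with Two States and Can Fail with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dynamic disclosure game in which each principal observes her own Markov state and publicly commits to an experiment on it, one period at a time. Far-sighted receivers then take actions that control the states. The states are finite and evolve independently given the actions, the principals disclose in turn, and the horizon is finite or discounted. Exogenous public signals and the receivers' own state transitions have full support. We show that an exact sequential equilibrium exists if each principal has at most two states or has full-support transitions. The number two is sharp: a three-period game with one principal, three states and two receivers has no sequential equilibrium. Every game in the class still has a consistent assessment that is optimal except where a principal, having deviated, is in a state of public probability zero. Our strategies compress the history into a public belief, a vector of promised payoffs and the sets of possible states. With full-support transitions this compression attains every sequential equilibrium payoff, whereas the belief together with finite memory may attain none. For one principal, uninformed receivers and a finite horizon, we also give a computable backward induction based on weighted concavification.

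## I. INTRODUCTION

A manufacturer that commissions a safety test often knows already how safe its product is. So does a bank that proposes an audit. The result of such a test is hard evidence, but the choice of the test is informative too. When tests are chosen repeatedly and the audience's decisions move the underlying system, one needs to know whether the interaction has an equilibrium, and what the players must remember in order to play it.

Dynamic versions of Bayesian persuasion [2] usually let an informed principal commit for the whole horizon [3], [4], [5]. Tang and Subramanian [1] introduced the *signal picking game*, in which she commits for one period only. They construct belief based equilibria for a finite horizon, one receiver, and one principal who *does not observe the state*. Their Footnote 1 explains this restriction: with direct observation, even the existence of Nash equilibria and their sequential refinements is in doubt.

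For a single period, informed principals are studied in [6], [7], [8], and Koessler and Skreta [8] prove existence. For multi-stage games with infinitely many actions, Myerson and Reny [9] obtain approximate equilibria. Exact existence has been recovered by adding cheap talk to signaling games [10] and public randomization to games without private information [11]. Pęski [12] uses both devices for bargaining over mechanisms. Doval and Skreta [13] give a revelation principle for an uninformed designer with limited commitment. Belief based decompositions [14], [15] yield equilibria when their equations can be solved, but belief based equilibria need not exist [16].

In this work we let the principal observe the state. The difficulty specific to this game is that she chooses which states each outcome *rules out*. A limit of experiments that leave some doubt may leave none, so a limit of equilibria may rely on beliefs that the evidence forbids. Requiring Bayes' rule only where it applies would hide the problem, because receivers could then ignore even a fully revealing experiment if it was unexpected. We therefore use sequential equilibrium [18].

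**Contributions:** For the games of Section II, we prove that sequential equilibria exist when each principal has at most two states or full-support transitions (Theorem 1). We show that they can fail with three states and two receivers, even with cheap talk and public randomization (Theorem 2). Theorem 1 also gives an exact Nash equilibrium in every game of the class, and characterizes all sequential equilibrium payoffs under full support. Proposition 2 extends the concavification procedure of [1] to an informed principal.

We borrow promised payoffs from Abreu, Pearce and Stacchetti [17]. Pooling on one mechanism and weighting the principal's types are ideas of Myerson [6], applied to experiments in [8]. Passing to the limit from finite signaling games follows Manelli [10].

**Organization:** Section I-A shows that beliefs are not enough. Section II defines the game, and Section III develops a fixed-point tool. Section IV states the results. Section V gives the game without equilibrium. Sections VI and VII discuss implications and open cases. The remaining proofs are in the Appendix.

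**Notation:** Superscripts denote players, and $-i$ denotes the players other than $i$. For a finite set $\Omega$, $\Delta(\Omega)$ is the set of distributions on it, and $\Delta_\eta(\Omega)$ consists of those with all entries at least $\eta$. The point mass at $x$ is $\delta_x$.

### A. A Motivating Example

**Example 1.** There are two periods, one principal and one receiver. The state $X_1$ is uniform on $\{-1,1\}$, and $X_2=X_1$ with probability $3/4$. In each period the principal sees the state and then picks an experiment. The receiver acts only in period 2, choosing $U\in\{-1,0,1\}$. He gets $X_2U-|U|/4$, and she gets $-X_2U$. Fix any sequential equilibrium.

Consider the start of period 2, and let $\bar x$ be the public mean of $X_2$. An uninformative experiment gives the principal's two types payoffs that sum to zero. Their equilibrium payoffs therefore have a nonnegative sum, which means that $\mathrm{Cov}(X_2,U)\le0$. The receiver gets $\mathrm{Cov}(X_2,U)+\mathbb E[\bar xU-|U|/4]$ and can secure $\max_u(\bar xu-|u|/4)$. So the covariance is zero and $U$ takes only maximizing values. Type $x$ thus gets $-x\phi$, where $\phi=\mathbb E[U]$ equals $0$ if $|\bar x|<1/4$, equals $\mathrm{sign}(\bar x)$ if $|\bar x|>1/4$, and lies between these values if $|\bar x|=1/4$.

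In period 1 the two types' payoffs sum to $-2\mathbb E[\bar x\phi]$, which must again be nonnegative. Hence $\phi=0$ on the equilibrium path, and both types get zero.

Now take a period-1 experiment with outcomes $H$ and $L$. Let $H$ have odds $16\rho$ in state $1$ and odds $\rho$ in state $-1$, where $0<\rho<1/16$. Since neither type gains,
$$\rho\phi_H\le-\phi_L\le16\rho\phi_H .$$
The posterior odds of $X_1=1$ after $H$ are 16 times those after $L$, while $|\bar x|\le1/4$ corresponds to odds in $[1/3,3]$. So $\phi_H=1$ or $\phi_L=-1$, and the display excludes the latter. Thus $\phi_L\in[-16\rho,-\rho]$, which forces $\bar x=-1/4$ after $L$.

Letting $\rho\to0$, we find infinitely many continuation payoffs at a single belief. No equilibrium can summarize period 1 by the belief and a statistic with finitely many values.

## II. PROBLEM FORMULATION

There are finitely many players, each either a principal or a receiver. Player $i$ privately observes a state in $\mathcal X^i$, which is a singleton for an uninformed player. The initial states are independent, with full-support laws $\hat\pi^i$.

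A period consists of one disclosure stage for each principal, in a fixed order, followed by an action stage. We number the *stages* $t=1,\dots,T$, where $T\le\infty$.

* **Disclosure stage of principal $i$.** She announces an experiment $\sigma:\mathcal X^i\to\Delta(\mathcal M)$. Here $\mathcal M\subset\mathbb N$ is any finite set of outcomes, each possible in some state. An outcome is drawn from $\sigma(\cdot|X^i_t)$ and made public. No rewards accrue and the states do not change.
* **Action stage.** The receivers simultaneously choose public actions $U^j_t\in\mathcal U^j_t$. Player $i$ earns the unobserved reward $r^i_t(X_t,U_t)$. Then, independently across $i$, a new state and a public signal $(X^i_{t+1},Y^i_t)$ are drawn from $P^i_t(\cdot|X^i_t,U_t)$.

Players maximize expected total reward. A player is *noisy* if all entries of her kernels $P^i_t$ are positive.

**Assumption 1.** The sets of states, actions and signals are finite. Each signal value has positive probability given every state and action profile. Every receiver is noisy. The bounds $B_t=\sum_{\tau\ge t}\max_{i,x,u}|r^i_\tau(x,u)|$ are finite.

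An uninformed receiver with a constant signal is noisy. The principals' states may be persistent, absorbing or controlled in any way.

The public history $h$ lists all past experiments, outcomes, actions and signals. An information set of player $i$ is a pair $(h,x^i_{1:t})$. We consider only *possible* histories and information sets, meaning that every chance move on the way has positive probability. Let $S^i(h)$ be the set of possible current states of $i$. A strategy $g^i$ assigns a countably supported distribution over moves to each information set at which $i$ moves.

A *tremble* assigns a positive weight to every move at every information set. It defines beliefs $\mu^i(x^i_{1:t}|h)$ proportional to the product of $i$'s weights and $i$'s chance probabilities along $(h,x^i_{1:t})$. Player $j$'s belief about the others is $\prod_{i\ne j}\mu^i(\cdot|h)$.

**Definition 1 (Sequential equilibrium).** An assessment $(g,\mu)$ is *consistent* if it lies in the pointwise closure of the pairs formed by a tremble and its beliefs. It is a *sequential equilibrium* if, in addition, each player's strategy is optimal given her belief at every information set where she moves.

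The weights need not sum to one, since there are uncountably many experiments. In a finite game, normalizing them changes no limit, so this is the definition of [18]. Consistent beliefs obey Bayes' rule after events of positive probability and vanish on impossible states. The *public belief* $\pi^i(h)$ is the marginal of $\mu^i(\cdot|h)$ on the current state.

**Definition 2.** An information set $(h,x^i_{1:t})$ is *null* if $\pi^i(h)(x^i_t)=0$.

A player who has followed her own strategy is never at a null information set, whatever the others have done. A noisy player never moves at one.

## III. BACKGROUND: SOLVABLE SETS

Equilibrium payoffs need not depend continuously on beliefs, and without public randomization they need not form convex sets. We carry a different property through the backward induction. Its role resembles that of the spanning property in [20].

Let $\Pi=\prod_i\Delta(\mathcal X^i)$, and let $\mathcal W$ be a compact cube.

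**Definition 3.** A *system* $(Z,F,f)$ consists of

* a nonempty compact convex subset $Z$ of a Euclidean space;
* a correspondence $F:\Pi\times Z\rightrightarrows Z$ with closed graph and nonempty convex values;
* a continuous *output* map $f:\Pi\times Z\to\mathcal W$.

It is an *$\eta$-system* for a compact set $K\subseteq\Pi\times\mathcal W$ if $(\pi,f(\pi,z))$ is within $\eta$ of $K$ whenever $z\in F(\pi,z)$. The set $K$ is *solvable* if it has an $\eta$-system for every $\eta>0$.

**Lemma 1.**

(a) *A solvable set contains a point $(\pi,w)$ for every $\pi\in\Pi$.*

(b) *The intersection of a downward directed family of solvable sets is solvable.*

(c) *Let $K$ be compact, and let systems be given for all small $\eta>0$. Suppose that every limit point, as $\eta\to0$, of pairs $(\pi,f_\eta(\pi,z))$ with $z\in F_\eta(\pi,z)$ lies in $K$. Then $K$ is solvable.*

*Proof.* See Appendix A. ∎

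## IV. MAIN RESULTS

Let $d=\sum_i|\mathcal X^i|$ and $\mathcal W_t=[-B_t,B_t]^d$. A *promise* $w\in\mathcal W_t$ lists a continuation payoff $w^i(x)$ for each player $i$ and each $x\in\mathcal X^i$.

For an experiment $\sigma$ and a full-support prior $q$, let $\xi(q,\sigma,m)$ be the posterior after outcome $m$. Define the compact set
$$\mathcal P(\sigma)=\text{closure of }\{(\xi(q,\sigma,m))_{m\in\mathcal M}: q\text{ has full support}\}.$$
These are the ways in which an unexpected experiment can be read. At an action stage, let
$$\ell^i_t(p,u,y^i)(x')\propto\sum_xp(x)P^i_t(x',y^i|x,u).$$
This update is continuous in $p$ by Assumption 1.

**Definition 4.** For compact $K\subseteq\Pi\times\mathcal W_{t+1}$, let $\Phi_t(K)$ be the set of pairs $(\pi,w)\in\Pi\times\mathcal W_t$ that satisfy the following conditions.

At a disclosure stage of $i$:

* **(D1)** There are finitely many points $(p_m,\pi^{-i},w_m)\in K$ and probabilities $\nu_m$ such that, for all $x\in\mathcal X^i$ and $j\ne i$,
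$$\pi^i=\sum_m\nu_mp_m,\qquad \pi^i(x)w^i(x)=\sum_m\nu_mp_m(x)w^i_m(x),\qquad w^j=\sum_m\nu_mw^j_m .$$
* **(D2)** For every experiment $\sigma$ there are points $(p_m,\pi^{-i},w_m)\in K$ with $(p_m)_m\in\mathcal P(\sigma)$ and
$$\sum_m\sigma(m|x)w^i_m(x)\le w^i(x)\qquad\text{for all }x\in\mathcal X^i.$$

At an action stage, give each principal one dummy action. We require rules $\alpha^i:\mathcal X^i\to\Delta(\mathcal U^i_t)$, posteriors $p^i_{u^i}\in\Delta(\mathcal X^i)$ and promises $w_{u,y}$ such that:

* **(A1)** $\pi^i(x)\alpha^i(u^i|x)=p^i_{u^i}(x)\sum_{x'}\pi^i(x')\alpha^i(u^i|x')$ for all $i,x,u^i$.
* **(A2)** $\big((\ell^i_t(p^i_{u^i},u,y^i))_i,\,w_{u,y}\big)\in K$ for all $u,y$.
* **(A3)** $w^i(x)=\max_{u^i}Q^i(x,u^i)$, and $\alpha^i(\cdot|x)$ is supported on the maximizers, where
$$Q^i(x,u^i)=\mathbb E\big[r^i_t(X_t,U_t)+w^i_{U_t,Y_t}(X^i_{t+1})\big].$$
The expectation fixes $(X^i_t,U^i_t)=(x,u^i)$ and draws the other states and actions from $\pi^{-i}$ and $\alpha^{-i}$.

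The backward induction is
$$K_t=\bigcap_{n\ge t}\Phi_t\circ\cdots\circ\Phi_n(\Pi\times\mathcal W_{n+1}),\tag{1}$$
where $n$ ranges over stages. For finite $T$ this amounts to $K_{T+1}=\Pi\times\{0\}$ and $K_t=\Phi_t(K_{t+1})$.

**Definition 5.** A strategy profile is *Belief and Promise Based* (BPB) if there is a public process of promises $w_t$ with two properties. Moves at stage $t$ depend only on $(\pi_t,w_t)$ and the mover's current state. The triple $(\pi_{t+1},w_{t+1},S_{t+1})$ is determined by $(\pi_t,w_t,S_t)$ and the public events of stage $t$.

An *interim payoff vector* lists each player's payoff given each of her initial states.

**Theorem 1.** *Under Assumption 1, the set $E=\{w:(\hat\pi,w)\in K_1\}$ is nonempty, and the following hold.*

(a) *Every $w\in E$ is the interim payoff vector of a consistent assessment in BPB strategies that is optimal at every information set, except possibly the null information sets of principals with three or more states. Each principal's choice of experiment is deterministic and independent of her state, and the experiment has at most $3d$ outcomes.*

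(b) *If each principal is noisy or has at most two states, this assessment is a sequential equilibrium.*

(c) *If all principals are noisy, $E$ is exactly the set of interim payoff vectors of sequential equilibria.*

In particular, the profile in (a) is always a Nash equilibrium, and it is weakly sequential in the sense of Reny [19]. Parts (a) and (b) remain true if outcomes must lie in a fixed, sufficiently large finite set, as in [1].

*Proof Outline.* Condition (D1) supplies the prescribed experiment, and (D2) supplies the response to any other. To respect earlier evidence, we answer a deviation as though it also separated out the states already excluded. A two-state principal at a null information set either imitates her other type or reveals herself, and we adjust the responses so that a lottery over these options is optimal. Appendix B has the details. ∎

The next result shows that the number two in Theorem 1 cannot be raised.

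**Theorem 2.** *There is a game satisfying Assumption 1, with three periods, one principal, a constant state taking three values and two uninformed receivers, that has no sequential equilibrium.*

The proof is in Section V. We first show that (1) always has a solution.

**Lemma 2.** *Each $\Phi_t$ is monotone, preserves compactness, commutes with intersections of decreasing sequences of compact sets, and preserves solvability.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *The sets $K_t$ are solvable and satisfy $K_t=\Phi_t(K_{t+1})$. In particular, $E\ne\emptyset$.*

*Proof.* Fix $n$ and use backward induction on $t$.

**Induction Invariant:** $K^n_t=\Phi_t\circ\cdots\circ\Phi_n(\Pi\times\mathcal W_{n+1})$ is solvable.

**Induction Base:** $K^n_{n+1}=\Pi\times\mathcal W_{n+1}$ is solvable, using a constant output.

**Induction Step:** Apply Lemma 2.

By monotonicity, $K^n_t$ decreases in $n$. Lemma 1(b) makes $K_t$ solvable, Lemma 2 gives the recursion, and Lemma 1(a) gives $E\ne\emptyset$. ∎

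### A. Extension: Weighted Concavification

Condition (D2) ranges over experiments of unbounded size. To find one equilibrium, we can avoid it. Suppose that there is one principal $A$, the receivers are uninformed, and $T<\infty$. Replace (D2) by the following version of interim optimality [8].

* **(D2′)** There is no nonempty finite family of points $(p_m,w_m)\in K$ and weights $\nu_m>0$ such that
$$\sum_m\nu_mp_m(x)\,[w^A_m(x)-w^A(x)]>0\quad\text{for every }x\in\bigcup_m\operatorname{supp}p_m.$$

Such a family is said to *block* $w^A$. Let $K^*_t$ be the sets produced by the modified backward induction.

**Proposition 2.** *In this setting, each $K^*_t$ is solvable and semialgebraic, and $K^*_t\subseteq\Phi_t(K^*_{t+1})$. Hence parts (a) and (b) of Theorem 1 hold with $K^*$ in place of $K$. For rational data, the sets $K^*_t$ are computable.*

*Proof.* See Appendix C. ∎

The proof finds experiments as limits of concavifications in which the principal's payoff in state $x$ carries a weight $\lambda(x)$. The procedure of [1] corresponds to $\lambda\equiv1$. Here the weights adjust until no group of types can block.

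## V. A GAME WITHOUT SEQUENTIAL EQUILIBRIUM

**Example 2.** The state $X$ is uniform on $\{0,1,2\}$ and never changes. There are three periods and no exogenous signals. In each period, receiver $j\in\{1,2\}$ chooses $b^j,k^j\in\{0,1,2\}$ and $e^j\in\{0,\frac12,1\}$. With $j'$ the other receiver, he earns $s^j-s^{j'}$, where
$$s^j=\mathbf 1\{b^{j'}=k^j\}-\mathbf 1\{X=k^j\}-(e^j-\mathbf 1\{X=2\})^2 .$$

Let $p$ be the belief after the period's experiment. The receivers' stage game is symmetric and zero-sum, so each can secure zero in every remaining period. In a sequential equilibrium their continuation payoffs are therefore always zero.

Receiver $j'$ can draw $b^{j'}$ from $p$ and optimize $k^{j'}$ and $e^{j'}$. This earns $\max_k[\mathbb P(b^j=k)-p(k)]$ plus the excess expected loss of $e^j$. Both terms are nonnegative, so both vanish. Thus, at every history:

* $b^1$ and $b^2$ are independent draws from $p$;
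* $e^1=\frac12$ if $p(2)\in(\frac14,\frac34)$, and $e^1\ne\frac12$ if $p(2)\notin[\frac14,\frac34]$.

Every polynomial in $p$ of degree at most two is the mean of a function of $(b^1,b^2)$. Writing $c=p(0)$ and $a=p(1)$, we can therefore give the principal the following expected rewards.

| State | Period 1 | Period 2 | Period 3 |
|---|---|---|---|
| 0 | $6c$ | $p(2)$ | $\mathbb P(e^1=\frac12)$ |
| 1 | $0$ | $4c-(1-a)$ | $4c+2(1-a)^2$ |
| 2 | $0$ | $4c-a$ | $4c+2a^2$ |

After a certain deviation, type 0 will want the receivers to be as sure of state 2 as possible without being certain of it.

*Proof of Theorem 2.* Suppose that a sequential equilibrium exists.

A *test* $(\theta_1,\theta_2)$ is an experiment with outcomes pass and fail. Pass is certain in state 0 and has odds $\theta_s>0$ in state $s\in\{1,2\}$. We mark quantities after fail by a bar and quantities after pass by a tilde.

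Suppose that a test is run at a history where all three states are possible. Then $\bar c=0$ and
$$(\tilde p(1),\tilde p(2))=(1-\tilde c)\,\frac{(\theta_1\bar a,\ \theta_2(1-\bar a))}{\theta_1\bar a+\theta_2(1-\bar a)},\tag{2}$$
because this holds under every tremble. Let $V_s$ be type $s$'s equilibrium payoff from that history, and let $\bar J_s,\tilde J_s$ be her payoffs after the two outcomes. Since she cannot gain from the test,
$$\bar J_s-V_s+\theta_s(\tilde J_s-V_s)\le0,\qquad s=1,2.\tag{3}$$

**Step 1: Period 3.** Consider the start of period 3, with belief $p$ and equilibrium payoffs $W_s$. If states 1 and 2 are possible, an uninformative experiment shows that for some $a'\in[0,1]$,
$$W_1\ge2(1-a')^2,\qquad W_2\ge2a'^2.\tag{4}$$

Suppose also that $c=0$, and let $a_3$ be the final probability of state 1. By Jensen's inequality,
$$aW_1+(1-a)W_2=\mathbb E[2a_3(1-a_3)]\le2a(1-a).$$
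By (4), the left side is at least $2a(1-a)+2(a-a')^2$. Hence
$$a'=a,\qquad aW_1+(1-a)W_2=2a(1-a),\tag{5}$$
and (4) holds with equality if $0<a<1$.

*Claim 1: If all states are possible, $c=0$ and $0<a<1$, then $W_0=1$.*

Use the test $(\theta(1-a),\theta a)$ and let $\theta\to0$. By (3), $(1-\bar a)^2\le(1-a)^2+O(\theta)$ and $\bar a^2\le a^2+O(\theta)$, so $\bar a\to a$. Adding the inequalities (3) with weights $a$ and $1-a$ gives
$$2(a-\bar a)^2+\theta a(1-a)(\tilde J_1+\tilde J_2-W_1-W_2)\le0 .$$
Since $\tilde J_1+\tilde J_2\ge8\tilde c+1$ and $W_1+W_2\le2$, we get $\tilde c\le1/8$. By (2), $\tilde p(2)/(1-\tilde c)\to1/2$. For small $\theta$ we thus have $\tilde p(2)\in(\frac14,\frac34)$, and type 0 earns 1.

*Claim 2: If $p=\delta_2$ and state 0 is possible, then $W_0=0$.*

Here $W_2=0$, and type 2's reward is positive at every posterior other than $\delta_2$. So under any experiment, every outcome possible in state 2 leads to $\delta_2$. Every other outcome rules out state 2. In both cases $e^1\ne\frac12$.

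**Step 2: After the period-2 experiment.** Let $p$ be the posterior, suppose that states 1 and 2 are possible, and let $J_s$ be type $s$'s payoff from periods 2 and 3. We apply Step 1 after each action profile of the receivers and average. By (4),
$$J_1+J_2\ge8c.\tag{6}$$
If $c=0$, then (4) and (5) give
$$J_1\ge(1-a)(1-2a),\qquad J_2\ge a(2a-1),\qquad aJ_1+(1-a)J_2=0,\tag{7}$$
and hence $J_1+J_2\ge(1-2a)^2$.

If $c>0$ and $(p(1),p(2))=(1-c)\beta$ for a probability vector $\beta$, then
$$\beta_1J_1+\beta_2J_2>0.\tag{8}$$
Indeed, for $c>1/4$ both payoffs are positive. For $0<c\le1/4$, consider $aJ_1+(1-a-c)J_2$. Period 2 contributes at least $4c(1-c)-2a(1-a)$. By (4), period 3 contributes at least $2a(1-a)-2c$. The total is at least $2c-4c^2>0$.

**Step 3: Period 1.** Let $c_n$ be the probability of state 0 after the experiment of period $n$, and let $D=\mathbb E[1-c_1\mid X=0]$. Since $c_n$ is a martingale, $\mathbb E[c_n\mid X=0]=3\mathbb E[c_n^2]$ is nondecreasing.

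Type 0's rewards in periods 2 and 3 are at most $1-c_2$ and $4(1-c_3)$. Her payoff is therefore at most $6(1-D)+5D$. Full revelation gives her 6, so $D=0$. Thus $\mathbb E[c_1(1-c_1)]=0$, and $c_1=c_2=0$ almost surely in states 1 and 2.

By the last identity in (7), the equilibrium payoffs of types 1 and 2 sum to zero. (If one of these states has been ruled out as well, the other type earns zero.)

Now let the principal use an uninformative experiment in period 1. Neither type 1 nor type 2 gains. So some action profile of the receivers leads to a history $h$, at the start of period 2, where all states are possible and $V_1+V_2\le0$.

Another uninformative experiment at $h$ gives payoffs $J_s\le V_s$. By (6) its posterior has $c=0$. By (7) it has $a=\frac12$ and $J_1,J_2\ge0$. Hence $V_1=V_2=0$ at $h$.

**Step 4: Type 0 has no best response at $h$.** Use the test $(\theta^2,\theta)$ and let $\theta\to0$. By (3) and (7),
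$$(1-2\bar a)^2\le\bar J_1+\bar J_2\le O(\theta),$$
so $\bar a\to\frac12$. Adding the inequalities (3) with weights $\bar a$ and $1-\bar a$, and using (7), gives
$$\theta^2\bar a\,\tilde J_1+\theta(1-\bar a)\,\tilde J_2\le0 .$$
By (2) and (8), $\tilde c=0$. Then (2) gives $0<\tilde a=O(\theta)$. By Claim 1, type 0 can earn $2-\tilde a$, which tends to 2.

To earn 2 she needs the period-2 posterior to be $\delta_2$ and the period-3 reward to be 1. Claim 2 makes this impossible. So no strategy is optimal for her at $h$, a contradiction. ∎

## VI. DISCUSSION

The usual remedies [10], [11] do not repair Example 2. The principal can already talk through the labels of her outcomes. Public random draws between stages would be averaged over in the proof, just as the receivers' actions are. The failure comes from evidence. If the kernels are perturbed to have full support, however slightly, Theorem 1(b) restores existence.

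One motive for sequential commitment in [1] is to remove threats. With an informed principal, threats can return. Let the last period be the prosecutor and judge game of [2], with guilt drawn afresh with probability $0.3$ and a payoff of 1 to the judge for a correct verdict. An uninformed prosecutor holds the judge to $0.7$ after every history. For an informed prosecutor, both this outcome and full revelation satisfy (D1) and (D2), because the judge can presume innocence after any deviation unless guilt is proved. The choice between the two can be used to extract an earlier concession that costs the judge up to $0.3$.

## VII. CONCLUSION AND FUTURE WORK

Under Assumption 1, and with no further restriction on the principals' dynamics, two is the largest number of states per principal that guarantees a sequential equilibrium. Full-support transitions guarantee one for any number of states. In that case BPB strategies attain all equilibrium payoffs.

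Our counterexample uses two receivers. We have not determined whether the exception in Theorem 1(a) is needed when there is only one. Simultaneous disclosure and correlated private states are also outside our results.

## APPENDIX

### A. Proofs of Fixed-Point Results

*Proof of Lemma 1.* (a) Fix $\pi$. By Kakutani's theorem, each $\eta$-system has a point $z\in F(\pi,z)$. Let $\eta\to0$ and use compactness.

(b) The intersection is nonempty and compact. By compactness, some member of the family lies within $\eta/2$ of it. An $\eta/2$-system for that member is an $\eta$-system for the intersection.

(c) Otherwise, for some $\varepsilon>0$, each of the systems has a fixed point whose pair is farther than $\varepsilon$ from $K$. A limit point of these pairs contradicts the hypothesis. ∎

*Proof of Lemma 2.* Monotonicity is immediate.

**Step 1: Limits.** Condition (D1) says that the vector $(\pi^i,(\pi^i(x)w^i(x))_x,w^{-i})$ is a convex combination of the corresponding vectors of points of $K$ with the same $\pi^{-i}$. These vectors lie in an affine space of dimension less than $2d$. By Carathéodory's theorem, $2d$ terms suffice.

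So the witnesses for (D1), for (D2) with a fixed $\sigma$, and for (A1)–(A3) range over compact sets and satisfy closed conditions. Let compact sets $K^n$ decrease to $K$, and take a convergent sequence of points of $\Phi_t(K^n)$. Extract convergent witnesses, separately for each $\sigma$. They show that the limit lies in $\Phi_t(K)$. This proves the claim about intersections and, with $K^n=K$, compactness.

For the remaining steps, let $(Z,F,f)$ be an $\eta$-system for $K$, with $\eta$ small.

**Step 2: Disclosure stages.** For a nonempty finite set $\Sigma$ of experiments, define $\Phi^\Sigma_t(K)$ by imposing (D2) only for $\sigma\in\Sigma$. These compact sets are directed downward and have intersection $\Phi_t(K)$. By Lemma 1(b), it suffices to show that each is solvable.

Let $\pi_\eta(x)=(1-\eta)\pi^i(x)+\eta/|\mathcal X^i|$. The new system has variables $\alpha(\cdot|x)\in\Delta_\eta(\Sigma)$ for each $x$, and $z_{\sigma m}\in Z$ for each $\sigma\in\Sigma$ and each outcome $m$ of $\sigma$. Define $\nu_{\sigma m}>0$, $p_{\sigma m}\in\Delta(\mathcal X^i)$, $w_{\sigma m}$ and $G$ by
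$$\nu_{\sigma m}p_{\sigma m}(x)=\pi_\eta(x)\alpha(\sigma|x)\sigma(m|x),$$
$$w_{\sigma m}=f((p_{\sigma m},\pi^{-i}),z_{\sigma m}),\qquad G(x,\sigma)=\sum_m\sigma(m|x)w^i_{\sigma m}(x).$$
All are continuous in $(\pi,\alpha,z)$.

The new correspondence sends $z_{\sigma m}$ to $F((p_{\sigma m},\pi^{-i}),z_{\sigma m})$. It sends $\alpha(\cdot|x)$ to the elements of $\Delta_\eta(\Sigma)$ that maximize the mean of $G(x,\cdot)$. It has closed graph and nonempty convex values. The output is
$$w^i(x)=\sum_\sigma\alpha(\sigma|x)G(x,\sigma),\qquad w^j=\sum_{\sigma,m}\nu_{\sigma m}w^j_{\sigma m}\quad(j\ne i).$$

Take fixed points along $\eta\to0$, with $\pi,\alpha,\nu,p,w$ convergent. The limits $(p_{\sigma m},\pi^{-i},w_{\sigma m})$ lie in $K$. The equations of (D1) hold with $\pi_\eta$ and with the pairs $(\sigma,m)$ as outcomes, so they hold in the limit with $\pi^i$.

Since $\pi_\eta(\cdot)\alpha(\sigma|\cdot)$ is positive, $(p_{\sigma m})_m$ lies in the closed set $\mathcal P(\sigma)$. Finally, $w^i(x)=\max_{\sigma\in\Sigma}G(x,\sigma)$ in the limit, which gives (D2) on $\Sigma$. Lemma 1(c) applies.

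**Step 3: Action stages.** Use variables $\alpha^i(\cdot|x)\in\Delta_\eta(\mathcal U^i_t)$ and $z_{u,y}\in Z$. Condition (A1) determines the posteriors continuously, and hence the updated beliefs $\pi_{u,y}$ in (A2). Put $w_{u,y}=f(\pi_{u,y},z_{u,y})$.

Send $z_{u,y}$ to $F(\pi_{u,y},z_{u,y})$, and send $\alpha^i(\cdot|x)$ to the maximizers of the mean of $Q^i(x,\cdot)$ over $\Delta_\eta(\mathcal U^i_t)$. Output $w^i(x)=\max_{u^i}Q^i(x,u^i)$. Limits of fixed points satisfy (A1)–(A3), so Lemma 1(c) applies. ∎

### B. Proof of Theorem 1

Proposition 1 gives $E\ne\emptyset$. Steps 1–4 use only that the sets $K_t$ are compact and satisfy $K_t\subseteq\Phi_t(K_{t+1})$.

**Step 1: Strategies.** Fix witnesses of Definition 4 for every $(\pi,w)\in K_t$, using at most $2d$ terms in (D1), all with $\nu_m>0$. Start from $(\hat\pi,w)$.

At an action stage, the receivers play $\alpha$, and the successor pair is given by (A2).

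At a disclosure stage of $i$, she chooses the following experiment $\sigma^*$.

* If $\pi^i(x)>0$, then $\sigma^*(m|x)=\nu_mp_m(x)/\pi^i(x)$. These *regular* outcomes have the successors given by (D1).
* If $\pi^i(x)=0$, then state $x$ produces its own *revealing* outcome $m_x$. Its successor is the one that (D2) assigns to state $x$ under the fully revealing experiment. This has belief $\delta_x$ and satisfies $w^i_{m_x}(x)\le w^i(x)$.

Suppose that she announces $\sigma\ne\sigma^*$. Let $\sigma^S$ agree with $\sigma$ on $S^i$ and produce one new outcome in all other states. After outcome $m$, use the successor that (D2) assigns to $(\sigma^S,m)$.

Take the priors that approximate these posteriors in the definition of $\mathcal P(\sigma^S)$, and condition them on $S^i$. We obtain priors $q_n$ with support exactly $S^i$ such that, for every outcome possible on $S^i$,
$$\xi(q_n,\sigma,m)\to p_m.\tag{9}$$

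By construction, the following holds for each player $i$ and each $x\in S^i$, when the others' states have law $\pi^{-i}$ and they make their prescribed moves.

> (∗) For every move of $i$, her expected stage reward plus her expected next promise is at most $w^i(x)$. Equality holds for the prescribed move, except possibly at her own disclosure stage when $\pi^i(x)=0$.

**Step 2: Two-state principals.** For each such principal $i$, we define values $v_t(\pi,w,x)\le w^i(x)$ by three rules.

* If $\pi^i(x)>0$, then $v_t=w^i(x)$.
* If $\pi^i(x)=0$ and stage $t$ is not hers, then $v_t$ is her expected stage reward plus the expectation of $v_{t+1}$.
* If $\pi^i(x)=0$ and stage $t$ is hers, then $v_t=\min\{w^i(x),\bar v\}$. Here $\bar v$ is the largest value of $v_{t+1}(\cdot,x)$ over the successors of the regular outcomes and of $m_x$.

Each rule is monotone in $v_{t+1}$ and continuous in the finitely many values it uses. Applied to the promises themselves, the rules return at most the promises. So the solutions with terminal condition $v_{n+1}=w^i$ decrease in $n$ and are bounded by $B_t$ in absolute value. Their limit, or the last of them if $T<\infty$, satisfies the rules.

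Consider her stage when $\pi^i=\delta_{x'}$, and let $x$ be the other state. After $m_x$ her value is $w^i_{m_x}(x)\le w^i(x)$. Hence $v_t(\pi,w,x)$ lies between $w^i_{m_x}(x)$ and $\bar v$. Replace $\sigma^*(\cdot|x)$ by a lottery over the regular outcomes and $m_x$ whose expected next value is exactly $v_t(\pi,w,x)$.

If $\bar v\ge w^i(x)$, keep the responses to deviations. They give type $x$ at most $w^i(x)=v_t(\pi,w,x)$.

If $\bar v<w^i(x)$, use (D1) to choose a regular outcome $m_0$ with $w^i_{m_0}(x')\le w^i(x')$. Its posterior is $\delta_{x'}$. After any deviation, send each outcome possible in state $x'$ to the successor of $m_0$, and every other outcome to the successor of $m_x$. Type $x'$ then gets at most $w^i(x')$, and type $x$ gets at most $\bar v=v_t(\pi,w,x)$. Property (9) holds with $q_n\to\delta_{x'}$.

For this principal, (∗) now holds with $v$ in place of $w^i$ and with no exception. The changes concern only events to which the other players assign probability zero, so their inequalities and values are unaffected. The resulting profile is BPB, and $\sigma^*$ has at most $3d$ outcomes.

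**Step 3: Consistency.** We define a sequence of trembles recursively along public histories, so that their public beliefs $\pi^i_n$ converge to the constructed $\pi^i$. Each $\pi^i_n$ has support $S^i$. Put $\varepsilon_n=\min_{x\in S^i}\pi^i_n(x)/n$.

Give $\sigma^*$ weight 1. The posterior converges to $p_m$ after a regular outcome and equals $\delta_x$ after $m_x$.

Give any other experiment the weight $\varepsilon_nq_n(x)/\pi^i_n(x)\le1/n$ in state $x$. The belief after its announcement is then $q_n$, and (9) applies.

Beliefs about a receiver $j$ have full support. Give an action that he uses in some state the weight $\alpha^j(u^j|x)+1/n$. Treat an unused action like an unexpected experiment, with full-support $q_n\to p^j_{u^j}$. Continuity of $\ell^i_t$ carries the convergence through the transition.

The weights converge pointwise to the strategies. By Tychonoff's theorem, the beliefs over private histories have a pointwise cluster point $\mu$. The assessment $(g,\mu)$ is consistent and has the constructed public beliefs.

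**Step 4: Optimality.** Fix an information set of $i$ and any continuation strategy for her. The others follow their strategies, so by Bayes' rule their states have conditional law $\pi^{-i}$ at every later stage. Sum (∗) up to stage $n$, using $v$ for a two-state principal. The remainder is at most $2B_{n+1}$, which vanishes at the horizon or in the limit. So her payoff is at most her current value.

The prescribed strategy attains this value for receivers and for principals with at most two states. It also does so for any principal who starts at a non-null information set, since she then never reaches a null one. This proves (a). A noisy principal never moves at a null information set, so (b) follows.

**Step 5: All equilibrium payoffs.** Suppose that all players are noisy, and fix a sequential equilibrium. Let $w^i_h(x)$ be the supremum of $i$'s continuation payoff at $h$ when her current state is $x$. Her earlier states do not affect this problem.

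The value is defined even for $x\notin S^i(h)$. In that case she does not move before the next transition, after which all states are possible. These values satisfy each player's Bellman equation.

Let $L_t$ be the closure of the set of pairs $(\pi(h),w_h)$ at stage $t$. We check that each such pair lies in $\Phi_t(L_{t+1})$.

At a disclosure stage, the principal uses only experiments that attain her value. Treat each pair of an experiment and an outcome as one outcome. Bayes' rule then gives (D1) with countably many terms. Finitely many suffice, because the convex hull of a compact set is compact. For any $\sigma$, every tremble gives a full-support belief after its announcement, so the equilibrium posteriors lie in $\mathcal P(\sigma)$. The Bellman inequality is then (D2).

At an action stage, let $\alpha^i(\cdot|x)$ be the average of $g^i$ under $\mu^i$ given the current state $x$. Let $p^i_{u^i}$ be a cluster point of the trembles' posteriors after $u^i$. Consistency gives (A1) and (A2), and optimality gives (A3).

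Since $\Phi_t(L_{t+1})$ is closed, $L_t\subseteq\Phi_t(L_{t+1})$. Monotonicity and (1) give $L_1\subseteq K_1$, which proves (c). ∎

### C. Proof of Proposition 2

Write $\mathcal X=\mathcal X^A$, $N=|\mathcal X|$ and $B=B_t$. Let $K$ be solvable, and let $\Psi(K)$ be defined by (D1) and (D2′). Being blocked is an open condition, so $\Psi(K)$ is compact.

**Step 1: (D2′) implies (D2).** Fix $\sigma$, an unblocked $w^A$, and an $\eta$-system $(Z,F,f)$ for $K$. For $q\in\Delta_\eta(\mathcal X)$ and $z_m\in Z$, put
$$p_m=\xi(q,\sigma,m),\qquad w_m=f(p_m,z_m),\qquad \gamma(x)=\sum_m\sigma(m|x)w^A_m(x)-w^A(x).$$
Kakutani's theorem gives $(q,z)$ such that $z_m\in F(p_m,z_m)$ for all $m$ and $q$ maximizes $q'\cdot\gamma$ over $q'\in\Delta_\eta(\mathcal X)$.

Take a limit as $\eta\to0$. Then $(p_m)_m\in\mathcal P(\sigma)$, $(p_m,w_m)\in K$, and $q$ is supported on the maximizers of $\gamma$. Let $\nu_m=\sum_xq(x)\sigma(m|x)$. Since $\nu_mp_m(x)=q(x)\sigma(m|x)$,
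$$\sum_m\nu_mp_m(x)[w^A_m(x)-w^A(x)]=q(x)\gamma(x).$$
If $\max\gamma>0$, the terms with $\nu_m>0$ block $w^A$. Hence $\gamma\le0$, which is (D2).

**Step 2: $\Psi(K)$ is solvable.** For each nonempty $S\subseteq\mathcal X$, choose a finite $\eta$-dense subset of $\{(p,w)\in K:\operatorname{supp}p\subseteq S\}$. List all chosen points as $(p_k,w_k)$. By Lemma 1(a), every $\delta_x$ occurs among the $p_k$.

Let $\pi_\eta(x)=(1-\eta)\pi(x)+\eta/N$. For $\beta\in\Delta_\eta(\mathcal X)$ and a probability vector $\nu$, put
$$\lambda(x)=\frac{\beta(x)}{\pi_\eta(x)},\qquad W(x)=\frac{\sum_k\nu_kp_k(x)w^A_k(x)}{\pi_\eta(x)}.$$
The weighted concavification is the linear program that maximizes $\beta\cdot W$ subject to $\sum_k\nu_kp_k=\pi_\eta$. Its optimal primal and dual pairs $(\nu,\omega)$ are the solutions of
$$\sum_k\nu_kp_k=\pi_\eta,\qquad \sum_x\lambda(x)p_k(x)[w^A_k(x)-\omega(x)]\le0\ \ \forall k,\qquad\beta\cdot\omega=\beta\cdot W.\tag{10}$$
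This set is nonempty and convex, and its graph over $(\pi,\beta)$ is closed. The constraints with $p_k=\delta_x$ give $\omega\ge-B$. Then $\beta\cdot\omega\le B$ gives $\omega\le2B/\eta$.

Form a system with variables $(\beta,\nu,\omega)$, where $\omega\in[-B,2B/\eta]^{\mathcal X}$. Send $(\nu,\omega)$ to the solutions of (10), and send $\beta$ to the maximizers of $\beta'\cdot(\omega-W)$ over $\beta'\in\Delta_\eta(\mathcal X)$. Output $\sum_k\nu_kw^j_k$ for receiver $j$. For the principal, output $W$ truncated to $[-B,B]$. The truncation is inactive at fixed points.

At a fixed point,
$$0=\beta\cdot(\omega-W)\ge(1-N\eta)\max_x[\omega(x)-W(x)]-2BN\eta,$$
so $\omega\le W+O(\eta)$.

Any limit $(\pi,w)$ of fixed-point pairs satisfies (D1). Suppose that a family with weights $\nu'_m$ blocks $w^A$, and let $S$ be the union of its supports. Replace its $m$-th point by a listed point $k(m)$ that is within $\eta$ of it and supported in $S$. Far enough along the sequence,
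$$\sum_m\nu'_mp_{k(m)}(x)[w^A_{k(m)}(x)-\omega(x)]$$
is positive on $S$ and zero elsewhere. Multiplying by $\lambda(x)$ and summing over $x$ contradicts (10). So (D2′) holds, and Lemma 1(c) applies.

**Step 3: Induction.** Steps 1 and 2, together with Lemma 2 for action stages, show by backward induction that $K^*_t$ is solvable and contained in $\Phi_t(K^*_{t+1})$. Steps 1–4 of Appendix B therefore apply to $K^*$.

By Carathéodory's theorem, $2d$ terms suffice in both (D1) and (D2′). Each $K^*_t$ is thus defined from $K^*_{t+1}$ by a first-order formula over the reals. By the Tarski–Seidenberg theorem [21], such a formula has a quantifier-free equivalent, which is computable when the coefficients are rational. ∎
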